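# The cost of truncated spectrum estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Wright showed that one joint measurement on $O(k^2/\varepsilon^2)$ copies of a quantum state estimates its $k$ largest eigenvalues to total variation error $\varepsilon$, whatever the dimension. We show that this is optimal up to a constant factor for small $\varepsilon\le k^{-\gamma}$, where $\gamma>0$ is any fixed constant. In the same range, the joint measurement cannot be made smaller either. Suppose a protocol works in every dimension and measures $\mathrm{poly}(k/\varepsilon)$ copies in adaptively chosen blocks, with classical memory between blocks. Then its blocks must still contain $\Omega(k^2/\varepsilon^2)$ copies.

Next, we determine what smaller blocks can achieve. With $m\le 2^{\sqrt t}$ blocks of $t$ copies, the optimal dimension-free error for the largest eigenvalue is $\Theta\big(t^{-1/2}\log^2t/\log^2(mt)\big)$. For all $k$ and $m$, we determine the optimal error up to a factor $\mathrm{polylog}(t)$. For example, at small constant error, blocks of $k^2$ copies need $O(1)$ repetitions, while blocks of $k$ copies need $\exp(\widetilde\Theta(k^{1/4}))$.

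## 1 Introduction

Truncated spectrum estimation is the problem of learning the largest eigenvalues $\alpha_1\ge\dots\ge\alpha_k$ of an unknown state $\rho\in\mathbb C^{d\times d}$ from copies of $\rho$. The error of an estimate $\beta$ is $d^{(k)}_{\rm TV}(\alpha,\beta)=\frac12\sum_{i\le k}|\alpha_i-\beta_i|$. The standard method is the Empirical Young Diagram (EYD) algorithm [ARS88, KW01]. Keyl and Werner left its optimality open, in a sentence recalled in [PSTW26]:

> *Although the estimate we discuss is asymptotically exact, it is not at all clear whether and in what sense it might be optimal, even for finite $n$.*

O'Donnell and Wright [OW16, Theorem 1.7] proved that EYD on $t$ copies has expected error at most $(1.92k+0.5)/\sqrt t$. This bound does not involve $d$, so it applies to systems far too large for tomography. One might hope to improve it by using fewer copies, or by using more copies but entangling fewer at a time. The following definition covers both.

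**Definition.** A *$(t,m)$-protocol* has $m$ rounds. In each round it applies an arbitrary POVM, chosen using the earlier outcomes, to $t$ fresh copies of $\rho$. Let $\mathrm{err}_k(t,m)$ be the infimum of the $\varepsilon$ with this property: for every $d$, some $(t,m)$-protocol achieves error at most $\varepsilon$ with probability at least $2/3$ on every $d$-dimensional state.

The case $m=1$ allows every measurement on $t$ copies. By Markov's inequality, [OW16] gives
$$\mathrm{err}_k(t,m)\le \mathrm{err}_k(t,1)\le 8k/\sqrt t. \tag{1}$$
Throughout, $t$ exceeds a sufficiently large universal constant, and $\log$ is to base $2$. We prove the following.

**Theorem 1.1.** *If $k\le\sqrt t$ and $m\le2^{\sqrt t}$, then*
$$\mathrm{err}_k(t,m)=\Omega\left(\frac k{\sqrt t}\Big(\frac{\log(2\sqrt t/k)}{\log(mt)}\Big)^2\right).$$

**Theorem 1.2.** *If $m\le2^{\sqrt t}$, then*
$$\mathrm{err}_1(t,m)=\Theta\left(\frac1{\sqrt t}\Big(\frac{\log t}{\log(mt)}\Big)^2\right).$$

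Thus, for $k\le t^{0.49}$, polynomially many adaptive rounds improve on a single run of EYD by only a constant factor. In terms of copies:

**Corollary 1.3.** *For all $\gamma,A>0$ there is $c>0$ such that the following holds when $\varepsilon\le\min\{c,k^{-\gamma}\}$. If $m\le(k/\varepsilon)^A$ and $\mathrm{err}_k(t,m)\le\varepsilon$, then $t\ge ck^2/\varepsilon^2$. In particular, in this range the copy complexity of truncated spectrum estimation is $\Theta_\gamma(k^2/\varepsilon^2)$.*

The best earlier lower bound we know of comes from estimating the full spectrum in dimension $d=k$. For that problem, Pelecanos, Spilecki, Tang and Wright [PSTW26] showed that EYD is *not* optimal at constant $\varepsilon$. Nearly quadratic lower bounds were proved in [FOW26, Wan26], and Bakshi, Singh and Tan [BST26] determined the optimal complexity. Wang's bound [Wan26, Theorem 5.15] is
$$\Omega\big(k^2/\max\{(\varepsilon\log k)^2,(\varepsilon\log k)^4\}\big).$$
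In its range, Corollary 1.3 improves this by a factor $\log^2k$. It also bounds the size of a block, rather than just the total number of copies.

### 1.1 The tradeoff for all $k$ and $m$

Define
$$K=\min\{t,\lceil\log(mt)\rceil\},\qquad a=\min\Big\{\frac1{\sqrt t},\frac1K\Big\},\qquad \mathcal E=\min\Big\{\frac{ak^2}{K^2},\ \frac{ak}{K},\ \frac{\sqrt{ak}}{K},\ 1\Big\}.$$
Roughly, a protocol sees only $K$ power sums of the eigenvalues below $a$. The first three terms of $\mathcal E$ correspond to hiding the error at the top, in the middle, and near the bottom of $[0,a]$.

**Theorem 1.4.** *For all $k,m\ge1$,*
$$\Omega(\mathcal E)\ \le\ \mathrm{err}_k(t,m)\ \le\ \mathcal E\cdot(\log t)^{O(1)}.$$

The upper bound needs only weak Schur sampling on each block, with no adaptivity. Since $\mathcal E\ge\min\{1,ak/K^2\}$, the lower bound gives:

**Corollary 1.5.** *If $\varepsilon$ is below a universal constant and $\mathrm{err}_k(t,m)\le\varepsilon$, then*
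$$\log(mt)=\Omega\Big(\min\big\{(k^2/\varepsilon^2t)^{1/4},\ (k/\varepsilon)^{1/3}\big\}\Big).$$

For example, fix a small constant $\varepsilon$ and take $t=k^{2-\gamma}$, with $0<\gamma\le1$ fixed. Theorem 1.4 then says that $\exp(\widetilde\Theta(k^{\gamma/4}))$ copies are necessary and sufficient. In full tomography, by contrast, shrinking the blocks costs only a polynomial factor [CLL24, KLMR26].

Our hard states have dimension $\mathrm{poly}(k,t,m)$. The lower bounds do not apply when the dimension is promised to be small, or when quantum memory is kept between rounds. We make no claims about running time.

### 1.2 Related work

Ye, Liu and Deng [YLD25] proved that two spectra with the same first $t$ power sums cannot be distinguished by $t$-copy measurements with a dimension-free number of copies. They built such pairs from Chebyshev polynomials; see also [Zen26]. Lemma 3.2 is a version of their indistinguishability principle, and uses the one-sided likelihood ratio method of [CCHL21]. Our main lower bounds concern a different regime, in which only about $\log(mt)$ power sums agree.

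Moment matching is a standard source of both algorithms and lower bounds, classically [HJW18, WY19] and for spectra [PSTW26, BST26]. Second-moment calculations for Schur–Weyl distributions appear in [OW15]. Character estimators for power sums appear in [AISW20], and the quantum Hoeffding decomposition in [GB10]. We obtain integer multiplicities from a theorem of Kane [Kan15].

## 2 Preliminaries

A *list* is a finite multiset of nonnegative reals, sorted decreasingly and padded with zeros. A *spectrum* is a list with sum $1$. We write $p_j(x)=\sum_ix_i^j$ and $p_\mu=\prod_ip_{\mu_i}$.

**Symmetric functions** (see [Mac95]). For $\lambda\vdash n$, let $s_\lambda$ be the Schur function, $\chi^\lambda$ the irreducible character of $\mathfrak S_n$, and $\dim\lambda$ its degree. Let $\Pi_\lambda$ be the isotypic projector on $(\mathbb C^d)^{\otimes n}$. Then $\operatorname{tr}(\Pi_\lambda\tau^{\otimes n})=\dim\lambda\cdot s_\lambda(\tau)$, where $s_\lambda$ is evaluated at the eigenvalues of $\tau$.

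*Weak Schur sampling* is the measurement $\{\Pi_\lambda\}$. On a state with spectrum $\alpha$, its outcome has distribution $\mathrm{SW}^n(\alpha)(\lambda)=\dim\lambda\cdot s_\lambda(\alpha)$.

We have $s_\lambda=\sum_\mu\chi^\lambda_\mu p_\mu/z_\mu$, where $z_\mu$ is the order of the centralizer of cycle type $\mu$. The families $\{s_\lambda\}$ and $\{p_\mu/\sqrt{z_\mu}\}$ are both orthonormal bases. The content formula says that, for $d\ge n$,
$$s_\lambda(1^d)=\frac{\dim\lambda}{n!}\,d^nc_\lambda,\qquad c_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}d\Big)\in\Big[1-\frac{n^2}{2d},\ e^{n^2/2d}\Big]. \tag{2}$$

A *specialization* $\psi$ assigns arbitrary real values to $p_1,p_2,\dots$, and hence a value to every $s_\lambda$. The sum $\phi+\psi$ adds the power sums. The Littlewood–Richardson coefficients $c^\lambda_{\mu\nu}\ge0$ satisfy
$$s_\lambda(\phi+\psi)=\sum_{\mu,\nu}c^\lambda_{\mu\nu}s_\mu(\phi)s_\nu(\psi),\qquad\sum_\lambda c^\lambda_{\mu\nu}\dim\lambda=\binom{|\mu|+|\nu|}{|\nu|}\dim\mu\dim\nu. \tag{3}$$

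**Polynomials.** We write $T_n$ for the Chebyshev polynomial and $\|\cdot\|_J$ for the supremum norm on an interval $J$. Given an endpoint $x_*$ of $J$, parametrize $J$ by $|x-x_*|=|J|\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Polynomials in $x$ become even trigonometric polynomials of the same degree.

For $P$ of degree $n$ we use two standard inequalities. Markov's inequality is $\|P'\|_J\le 2n^2\|P\|_J/|J|$. Bernstein's inequality is $|P|\le e^{n|\operatorname{Im}\theta|}\|P\|_J$ at complex $\theta$. For real $x$, the latter gives
$$|P(x)|\le\big(2+4\operatorname{dist}(x,J)/|J|\big)^n\|P\|_J. \tag{4}$$

**Lemma 2.1.** *Let $|J|\le w$, and let $x_0\in J$ be within $h$ of an endpoint of $J$. Let $\kappa\ge0$ be an even trigonometric polynomial with $\kappa(0)=1$. Suppose $\kappa(\theta)\le\Psi(|\theta|)$ on $[-\pi,\pi]$, with $\Psi$ nonincreasing. Then there is a polynomial $B$ of degree at most $\deg\kappa$ such that $B(x_0)=1$ and*
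$$0\le B(x)\le2\Psi\Big(\frac r{\sqrt{w(h+r)}}\Big)\qquad\text{for }x\in J,\text{ where }r=|x-x_0|.$$

*Proof.* Let $x_0$ correspond to $\theta_0$, and put $B=(\kappa(\theta-\theta_0)+\kappa(\theta+\theta_0))/(1+\kappa(2\theta_0))$. This is even in $\theta$. Both $\theta\pm\theta_0$ are at distance at least $|\theta-\theta_0|$ from $2\pi\mathbb Z$. Finally,
$$|\theta-\theta_0|\ge2\big|\sin\tfrac\theta2-\sin\tfrac{\theta_0}2\big|=\frac{2r}{\sqrt{|J|}\,\big(\sqrt{|x-x_*|}+\sqrt{|x_0-x_*|}\big)}\ge\frac r{\sqrt{w(h+r)}}.\qquad\square$$

We also use two published results.

**Bombieri's inequality** [BBEM90]. If $f,g$ are homogeneous polynomials in independent standard complex Gaussians (and not their conjugates), then $\mathbf E|fg|^2\ge\mathbf E|f|^2\cdot\mathbf E|g|^2$.

**Kane's theorem** ([Kan15, Proposition 20], in the form of [GP15, Proposition 2.1]). Let $\omega\ge0$ be a function on the circle whose integral is a positive integer $N$. Suppose
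$$\sup_p\frac{\int|p'|}{\int p\,\omega}<2,$$
where $p$ ranges over nonzero nonnegative trigonometric polynomials of degree at most $n$. Then there are $\theta_1,\dots,\theta_N$ such that $\sum_ip(\theta_i)=\int p\,\omega$ for every trigonometric polynomial $p$ of degree at most $n$.

## 3 Indistinguishable spectra

With $K$ as in Section 1.1, say that two lists *match* if their power sums $p_1,\dots,p_K$ agree. This section reduces our lower bounds to the construction of matching lists.

**Proposition 3.1.** *Let $x,y$ be matching lists whose entries are at most $C/\sqrt t$ and whose sums are at most $C$. Then*
$$\mathrm{err}_k(t,m)\ge\frac1{32C}\sum_{i\le k}|x_i-y_i|.$$

The proof rests on two lemmas. The first says that, in high dimension, a protocol can do no better than repeated weak Schur sampling.

**Lemma 3.2.** *Let $d\ge(mt)^2$. Run a $(t,m)$-protocol on $U\operatorname{diag}(\alpha)U^\dagger$, or on $U\operatorname{diag}(\beta)U^\dagger$, where $U\in\mathrm U(d)$ is Haar random. The two output distributions are at total variation distance at most*
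$$m\cdot d_{\rm TV}(\mathrm{SW}^t(\alpha),\mathrm{SW}^t(\beta))+2(mt)^2/d.$$

*Proof.* For $\rho=U\operatorname{diag}(\alpha)U^\dagger$, Schur's lemma gives
$$\sigma_n:=\mathbf E\rho^{\otimes n}=\sum_{\lambda\vdash n}\frac{s_\lambda(\alpha)}{s_\lambda(1^d)}\Pi_\lambda=\sum_{\lambda\vdash n}\mathrm{SW}^n(\alpha)(\lambda)\frac{\Pi_\lambda}{\operatorname{tr}\Pi_\lambda}.$$
Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, and let $Z=G\operatorname{diag}(\alpha)G^\dagger/d$. Write $p_\pi$ for the power sum indexed by the cycle type of $\pi$. By Wick's formula and (2),
$$\mathbf EZ^{\otimes n}=d^{-n}\sum_{\pi\in\mathfrak S_n}p_\pi(\alpha)\,\pi=\sum_\lambda c_\lambda\frac{s_\lambda(\alpha)}{s_\lambda(1^d)}\Pi_\lambda .$$
Hence $(1-n^2/2d)\,\sigma_n\preceq\mathbf EZ^{\otimes n}\preceq e^{n^2/2d}\sigma_n$.

Each transcript of the protocol has a POVM element $M_1\otimes\dots\otimes M_m$ with all $M_s\succeq0$. (For continuous outcomes, read these as densities.) The quantity
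$$\operatorname{tr}(M_sZ^{\otimes t})=d^{-t}\big\|M_s^{1/2}(G\operatorname{diag}(\alpha)^{1/2})^{\otimes t}\big\|_F^2$$
is a sum of squared moduli of homogeneous polynomials in the entries of $G$. So Bombieri's inequality bounds the probability of the transcript below by
$$e^{-(mt)^2/2d}\,\mathbf E\prod_s\operatorname{tr}(M_sZ^{\otimes t})\ \ge\ e^{-(mt)^2/2d}\prod_s\mathbf E\operatorname{tr}(M_sZ^{\otimes t})\ \ge\ \Big(1-\frac{(mt)^2}d\Big)\prod_s\operatorname{tr}(M_s\sigma_t).$$
The transcript distribution is therefore within $(mt)^2/d$ of the one obtained on input $\sigma_t^{\otimes m}$. That input can be prepared from $m$ independent samples of $\mathrm{SW}^t(\alpha)$, without knowing $\alpha$. The same holds for $\beta$, and the lemma follows. $\square$

The second lemma compares two Schur–Weyl distributions. We pad both lists with many tiny eigenvalues, and use (3) to move the whole discrepancy onto the padding.

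**Lemma 3.3.** *Let $x,y$ be matching lists with entries at most $1/(4\sqrt t)$ and sum $1-g$, where $g\ge1/2$. Form $\alpha,\beta$ by appending $D\ge t$ entries $g/D$ to each. Then*
$$d_{\rm TV}(\mathrm{SW}^t(\alpha),\mathrm{SW}^t(\beta))\le\sqrt t\,2^{-K}+t^2/D.$$
*If $K=t$, the distance is $0$.*

*Proof.* The last claim holds because $s_\lambda$ is a polynomial in $p_1,\dots,p_t$. For the first, we may assume $t4^{-K}\le1$.

Write $\operatorname{dist}_u(\psi,\psi')=\sum_{\nu\vdash u}\dim\nu\,|s_\nu(\psi)-s_\nu(\psi')|$. We have $s_\mu(x)\ge0$ and $\sum_{\mu\vdash n}\dim\mu\cdot s_\mu(x)=(1-g)^n$. So (3) gives, for any specializations $\psi,\psi'$,
$$\operatorname{dist}_t(x+\psi,x+\psi')\le\sum_u\binom tu(1-g)^{t-u}\operatorname{dist}_u(\psi,\psi')\le\max_{u\le t}g^{-u}\operatorname{dist}_u(\psi,\psi'). \tag{5}$$
The same holds with $y$ in place of $x$.

We use three specializations, each with $p_1=g$:

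- $\psi_D$ is the padding;
- $\psi_0$ has $p_j=0$ for $j\ge2$;
- $\psi$ has $p_j=\delta_j:=p_j(y)-p_j(x)$ for $j\ge2$.

Then $\alpha=x+\psi_D$, $\beta=y+\psi_D$, and $x+\psi=y+\psi_0$.

By (2), the distribution $g^{-u}\dim\nu\cdot s_\nu(\psi_D)$ is pointwise at least $1-u^2/2D$ times the distribution $g^{-u}\dim\nu\cdot s_\nu(\psi_0)=(\dim\nu)^2/u!$. Hence $g^{-u}\operatorname{dist}_u(\psi_D,\psi_0)\le t^2/D$.

Next, Cauchy–Schwarz and orthonormality give
$$\operatorname{dist}_u(\psi,\psi_0)^2\le u!\sum_{\mu\vdash u,\ \mu\ne(1^u)}p_\mu(\psi)^2/z_\mu.$$
A nonzero term has $\mu=\kappa\cup(1^{u-|\kappa|})$, where $\kappa$ is nonempty and all its parts exceed $K$. For such a term, $z_\mu=(u-|\kappa|)!\,z_\kappa$. Using $u\le t$ and $g\ge1/2$, we get
$$g^{-2u}\operatorname{dist}_u(\psi,\psi_0)^2\le\sum_{\kappa\ne\emptyset}\frac{(4t)^{|\kappa|}\prod_i\delta_{\kappa_i}^2}{z_\kappa}=e^\Sigma-1,\qquad\text{where }\Sigma=\sum_{j>K}\frac{(4t)^j\delta_j^2}j.$$
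Since $|\delta_j|\le\frac12(4\sqrt t)^{1-j}$, we have $\Sigma\le\sum_{j>K}t4^{1-j}/j\le t4^{-K}\le 1$. Thus $e^\Sigma-1\le2t4^{-K}$.

Now apply (5) to each of the three steps $\alpha\to x+\psi_0\to y+\psi_0\to\beta$, add the bounds, and divide by $2$. $\square$

*Proof of Proposition 3.1.* Divide both lists by $4C$, and let $\Delta=\sum_{i\le k}|x_i-y_i|$ after this scaling. We may assume $\Delta>0$. Form $\alpha,\beta$ as in Lemma 3.3, with $D=\lceil100m^2t^2+k+2k/\Delta\rceil$, and take $d$ just large enough to hold both.

For $i\le k$ we have $\alpha_i=\max\{x_i,g/D\}$, and likewise for $\beta$. So $d^{(k)}_{\rm TV}(\alpha,\beta)\ge\Delta/4$. A protocol with error below $\Delta/8$ would therefore have output distributions at distance at least $1/3$. The two lemmas bound that distance by $t^{-1/2}+0.03<1/3$. $\square$

## 4 Lower bounds

In this section we construct matching lists. It is easy to find signed measures with vanishing moments, but a list must have integer multiplicities. The next lemma makes the conversion at the cost of $O(K)$ extra entries.

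**Lemma 4.1.** *Let $\nu$ be a signed measure on $[0,b]$ of total variation at most $V$. There are lists $x',y'$ in $[0,b]$, each of length at most $V+5K$, such that $p_j(x')-p_j(y')=\int z^j\,d\nu$ for $1\le j\le K$.*

*Proof.* Lift $\nu_+$ and $\nu_-$ to the circle through $z=b\sin^2(\theta/2)$. To each, add the uniform measure of mass $4K$. Then add an atom of mass less than $1$ at $\theta=0$, so that the total mass is an integer.

Convolving either measure with a Poisson kernel gives a density $\omega\ge2K/\pi$. For $p\ge0$ of degree at most $K$, Bernstein's $L^1$ inequality gives $\int|p'|\le K\int p\le\frac\pi2\int p\,\omega$. So Kane's theorem applies.

Let the kernel tend to a point mass, and pass to a convergent subsequence of the nodes. Their images in $[0,b]$ are the lists $x'$ and $y'$. The uniform parts cancel in the difference, and the atoms at $0$ contribute nothing for $j\ge1$. $\square$

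### 4.1 Proof of Theorem 1.1

We place $k$ eigenvalues slightly above a crowd of $O(\sqrt t)$ others, which cancel their power sums.

The hypothesis on $m$ gives $K=\lceil\log(mt)\rceil\le2\sqrt t$. Put
$$b=1/\sqrt t,\qquad R=2\sqrt t/k,\qquad h=(\ln R)/K\le1,\qquad z_*=b(1+\cosh h)/2.$$
Then $b(1+h^2/4)\le z_*\le2b$.

Take the nodes $z_j=b(1+\cos(\pi j/K))/2$ for $0\le j\le K$. Lagrange interpolation gives weights $l_j$ with $f(z_*)=\sum_jl_jf(z_j)$ whenever $\deg f\le K$. The sign of $l_j$ is $(-1)^j$. Choosing $f(z)=T_K(2z/b-1)$, which equals $(-1)^j$ at $z_j$, shows that
$$\sum_j|l_j|=\cosh(Kh)\le R.$$

Apply Lemma 4.1 to $\nu=k\sum_jl_j\delta_{z_j}$. Let $x=x'$, and let $y$ be $y'$ together with $k$ copies of $z_*$. These lists match, and their common sum is at most $b(kR+5K)\le12$. For $i\le k$ we have $y_i=z_*$ and $x_i\le b$. Hence $\sum_{i\le k}|x_i-y_i|\ge kbh^2/4$, and Proposition 3.1 completes the proof. $\square$

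*Proof of Corollary 1.3.* Let $t_1=\lceil\eta^2k^2/\varepsilon^2\rceil$, where $\eta\in(0,1)$ is a small constant and $\varepsilon\le\eta^2$. Then $\sqrt{t_1}/k\ge\varepsilon^{-1/2}$. Also $\log(mt_1)=O_{\gamma,A}(\log(1/\varepsilon))$, because $k\le\varepsilon^{-1/\gamma}$.

For small $\varepsilon$, Theorem 1.1 therefore applies. It gives $\mathrm{err}_k(t_1,m)\ge c'\varepsilon/\eta$, where $c'>0$ depends only on $\gamma$ and $A$. Take $\eta<c'$. Since $\mathrm{err}_k$ is nonincreasing in $t$, we must have $t>t_1$. The matching upper bound is (1). $\square$

### 4.2 The lower bound in Theorem 1.4

We use the identity
$$\sum_{-M<j\le M}(-1)^jp(\pi j/M)=0, \tag{6}$$
which holds for every trigonometric polynomial $p$ of degree less than $M$. Let $C_0$ be a large constant.

**Case $k\le C_0K$.** Put $M=K+1$ and $z_j=a\cos^2(\pi j/2M)$ for $-M<j\le M$. Let $x$ consist of the $z_j$ with $j$ even, and $y$ of those with $j$ odd. The lists match by (6), and their sums are at most $Ma\le2$.

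Since $z_j=z_{-j}$, we have $\{x_i,y_i\}=\{z_{i-1},z_i\}$ for $1\le i\le M$. The differences telescope:
$$\sum_{i\le k}|x_i-y_i|=z_0-z_{\min\{k,M\}}\ge a\min\{k/M,1\}^2=\Omega(ak^2/K^2).$$

**Case $C_0K<k\le K^2/a$.** Put $M=4K$, $s=\lceil\sqrt{ak}\rceil+1$ and $j_0=M/s$. Then $2\le s\le K+1$ and $3\le j_0\le M/2$. For $-M<j\le M$, define
$$z_j=a\sin^2\frac{\pi j}{2M},\qquad w_j=\frac k{12j_0}\,\mathcal J\Big(\frac{\pi j}M\Big),\qquad\text{where }\mathcal J(\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^4.$$
The kernel $\mathcal J$ has degree at most $2K$. So (6) gives $\sum_j(-1)^jw_jz_j^q=0$ for all $q\le K$.

We have $\mathcal J(\pi j/M)\le\min\{1,(j_0/|j|)^4\}$, and therefore
$$\sum_jw_j\le k/4,\qquad\sum_jw_jz_j=O(ka/s^2)=O(1).$$
We also have $\mathcal J(\pi j/M)\ge(2/\pi)^4$ when $|j|\le j_0$.

Put $\lfloor w_j\rfloor$ copies of $z_j$ into $x$ for even $j$, and into $y$ for odd $j$. Apply Lemma 4.1 to $\sum_j(-1)^j(w_j-\lfloor w_j\rfloor)\delta_{z_j}$, and append $x'$ to $x$ and $y'$ to $y$. This adds at most $13K$ entries to each list. The resulting lists match, have sum $O(1)$, and have length at most $k$.

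Consider the entries of $x$ at the nodes $z_j$ with $j$ even and $j_0/3\le j\le j_0$. There are $\Omega(k)-O(K)$ of them. In the sorted pairing, at most $13K$ are paired with entries of $y'$. Each of the others is paired with an odd node or with $0$, at distance $\Omega(aj_0/M^2)=\Omega(a/(sK))$. For large $C_0$, it follows that
$$\sum_{i\le k}|x_i-y_i|=\Omega\Big(\frac{ak}{sK}\Big)=\Omega\Big(\frac{\min\{ak,\sqrt{ak}\}}K\Big).$$

In both cases, Proposition 3.1 gives $\mathrm{err}_k(t,m)=\Omega(\mathcal E)$.

**Case $k>K^2/a$.** The error is nondecreasing in $k$. Apply the previous case to $\lfloor K^2/a\rfloor\ge K^3>C_0K$. This gives $\mathrm{err}_k(t,m)=\Omega(1)$. $\square$

All our lists have length $O(k+t)$, and all the gaps are at least $t^{-O(1)}$. So the states in the proof of Proposition 3.1 have dimension $\mathrm{poly}(k,t,m)$, as claimed in the introduction.

## 5 Moment estimation

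We now turn to upper bounds. Write $\ell=\ln t$. Given a parameter $L\in[\ell,t]$, let $I=[-1/L,\ 4-1/L]$. Let $\mathcal P$ be the space of real polynomials $f$ with $f(0)=0$ and $\deg f\le\sqrt{Lt}$.

**Proposition 5.1.** *For every $A\ge1$ there is $C\ge1$ such that the following holds when $m\ge e^{CL}$. From $m$ independent samples of $\mathrm{SW}^t(\alpha)$, one can find a spectrum $\beta$ such that, with probability at least $2/3$,*
$$\Big|\sum_if(\alpha_i)-\sum_if(\beta_i)\Big|\le e^{-AL}\|f'\|_I\qquad\text{for all }f\in\mathcal P. \tag{7}$$

For $f(x)=\sum_jf_jx^j$ in $\mathcal P$, let $X_f$ be the operator on $(\mathbb C^d)^{\otimes t}$ obtained by replacing each $x^j$ with the average of all $j$-cycles in $\mathfrak S_t$. (For $j=1$ this is the identity.) The operator $X_f$ is Hermitian and acts as a scalar on each isotypic component, so weak Schur sampling measures it. Moreover,
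$$\operatorname{tr}(\sigma^{\otimes t}X_f)=\operatorname{tr}f(\sigma)\qquad\text{for every matrix $\sigma$ of trace }1. \tag{8}$$

**Lemma 5.2.** *For every state $\rho$ and every $f\in\mathcal P$, the variance of $X_f$ in the state $\rho^{\otimes t}$ is at most $e^{O(L)}\|f'\|_I^2$.*

*Proof of Proposition 5.1.* Let $\widehat F(f)$ be the mean of the $m$ observed values of $X_f$. It is linear in $f$.

Use the basis of $\mathcal P$ whose derivatives are the Chebyshev polynomials of $I$. In this basis, the coefficients of any $f$ have absolute value at most $2\|f'\|_I$. By Lemma 5.2,
$$\mathbf E\sup_{\|f'\|_I\le1}\Big|\widehat F(f)-\sum_if(\alpha_i)\Big|\le2t\,e^{O(L)}/\sqrt m.$$
For large $C$, the supremum is at most $\frac12e^{-AL}$ with probability at least $2/3$. Output any spectrum $\beta$ for which the corresponding supremum is at most $\frac12e^{-AL}$, if there is one. $\square$

### 5.1 Proof of Lemma 5.2

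Give operators on $q$ copies the seminorm $\|Y\|_\rho^2=\operatorname{tr}(\rho^{\otimes q}Y^\dagger Y)$. Let $E_i$ be the map that takes the expectation of the $i$th tensor factor in the state $\rho$, and puts the identity in its place. The $E_i$ are commuting orthogonal projections for this seminorm. By permutation symmetry,
$$\mathbf{Var}[X_f]=\sum_{q=1}^t\binom tq\Big\|\prod_{i\le q}(1-E_i)\,X^{(q)}\Big\|_\rho^2,$$
where $X^{(q)}=\prod_{i>q}E_i\,X_f$ is regarded as an operator on $q$ copies.

Let $H$ be traceless. By (8), the degree-$q$ part of $\operatorname{tr}f(\rho+H)$ is $\binom tq\operatorname{tr}(H^{\otimes q}X^{(q)})$. We compute the same quantity using the resolvent $R=(z-\rho)^{-1}$ and a contour around $[0,1]$. Integrating by parts, it equals
$$\frac1{2\pi \mathrm i}\oint f(z)\operatorname{tr}\big(R(HR)^q\big)\,dz=\frac1{2\pi \mathrm iq}\oint f'(z)\operatorname{tr}\big((HR)^q\big)\,dz=\operatorname{tr}(H^{\otimes q}Y_q).$$
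Here
$$Y_q=\frac1{2\pi \mathrm iq}\oint f'(z)\,R^{\otimes q}\,\Gamma_q\,dz,$$
and $\Gamma_q$ is the average of the $q$-cycles in $\mathfrak S_q$.

Both $X^{(q)}$ and $Y_q$ commute with permutations. By polarization, $\binom tqX^{(q)}-Y_q$ has zero trace against every tensor product of traceless matrices. It is therefore annihilated by $\prod_{i\le q}(1-E_i)$, and we obtain
$$\mathbf{Var}[X_f]\le\sum_{q=1}^t\|Y_q\|_\rho^2\Big/\binom tq. \tag{9}$$

**The contour.** For the $q$th term, take the ellipse $z=4\sin^2(\theta/2)-1/L$ with $\operatorname{Im}\theta=\eta:=\sqrt{72\max\{q,L\}/t}$. Its length is $O(1)$.

A point $x\in[0,1]$ corresponds to some $\theta_x\in(0,\pi/2]$, and
$$|z-x|=4\,\big|\sin\tfrac{\theta-\theta_x}2\big|\,\big|\sin\tfrac{\theta+\theta_x}2\big|.$$
Recall that $|\sin(u+\mathrm iv)|^2=\sin^2u+\sinh^2v$. So both sines have modulus at least $\eta/2$. The real parts of their arguments differ by $\theta_x$, so one of them also has modulus at least $\frac12\sin\theta_x$. Consequently,
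$$|z-x|^2\ge\eta^2\sin^2\theta_x\ge\tfrac12\eta^2(x+1/L)\ge36(1+qx)/t.$$
It follows that the positive semidefinite matrix $\tau=\rho R^\dagger R$ has trace at most $t/36$, and that its eigenvalues $\tau_i$ are at most $t/(36q)$.

**The integrand.** The character $\chi^\lambda$ of a $q$-cycle is $\pm1$ if $\lambda\vdash q$ is a hook, and $0$ otherwise. Thus
$$\|R^{\otimes q}\Gamma_q\|_\rho^2=\operatorname{tr}(\tau^{\otimes q}\Gamma_q^2)\le\sum_{\text{hooks }\lambda\vdash q}s_\lambda(\tau)\le[u^q]\prod_i\frac{1+u\tau_i}{1-u\tau_i},$$
where the last step is Pieri's rule.

The product has nonnegative coefficients, so we may bound one of them by evaluating at $u=18q/t$. There $u\tau_i\le\frac12$, and each factor is at most $e^{3u\tau_i}$. The coefficient is therefore at most
$$(t/18q)^qe^{3q/2}\le4^{-q}(t/q)^q\le4^{-q}\binom tq.$$
On the ellipse, Bernstein's inequality gives
$$|f'(z)|^2\le e^{2\eta\sqrt{Lt}}\|f'\|_I^2\le e^{18\sqrt{L\max\{q,L\}}}\|f'\|_I^2\le e^{q+82L}\|f'\|_I^2.$$
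So the $q$th term of (9) is $O((e/4)^qe^{82L})\|f'\|_I^2$. Summing over $q$ proves the lemma. $\square$

## 6 The largest eigenvalue

In this section we prove Theorem 1.2. Its lower bound is Theorem 1.1 with $k=1$.

For the upper bound, let $C$ be the constant of Proposition 5.1 for $A=30$, and put $L=\lfloor(\ln m)/C\rfloor\le\sqrt t$. If $L<\ell$, then $\log(mt)=O(\log t)$ and (1) suffices. Otherwise $L=\Theta(\log(mt))$, and it is enough to show that (7) implies
$$|\alpha_1-\beta_1|=O\big(\ell^2/(L^2\sqrt t)\big). \tag{10}$$
By symmetry, assume $x_0:=\alpha_1>\beta_1$. We may also assume $x_0\ge t^{-2}$, since (10) is trivial otherwise. Write $r=|x-x_0|$ and $w=\sqrt{(1+Lx_0)/t}$. We will build a polynomial $f$ that equals $1$ at $\alpha_1$ and is small at every $\beta_j$.

**A localizing factor.** Let $n_0=\lfloor\frac1{10}\sqrt{t/L}\rfloor$. Apply Lemma 2.1 on $I$, with $h=x_0+1/L$, to
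$$\kappa(\theta)=\Big(\frac{\sin(n_0\theta/2)}{n_0\sin(\theta/2)}\Big)^{8L}\le\min\Big\{1,\frac{\pi^2}{n_0^2\theta^2}\Big\}^{4L}.$$
Since $L/t\le w$, we have $(h+r)/(n_0r)^2=O(w^2/r^2+w/r)$. We obtain a polynomial $B$ of degree at most $0.4\sqrt{Lt}$, with $B(x_0)=1$ and
$$0\le B(x)\le2\min\{1,C_1w/r\}^{4L}\qquad\text{on }I.$$
Here $C_1\ge1$ is a universal constant. Put $C_2=264eC_1$ and $V=C_2w$.

**Parameters.** We distinguish two cases.

- If $x_0<8C_2^2/L$, put $n=L$ and $v=V$. In this case $V=O(1/\sqrt t)$.
- Otherwise put $n=\lceil2/x_0\rceil\le L$ and $v=2^{-L/n}V$. In this case $w^2\le2Lx_0/t\le2x_0/L$. So $V\le x_0/2$ and $V=O(\sqrt{L/(nt)})$.

In both cases, the set $\mathcal K=\{j:v<x_0-\beta_j\le V\}$ has at most $n$ elements. Also, $\zeta=\ln(8/x_0)/n$ is at most $4$.

We claim that $\alpha_1-\beta_1<v\zeta^2$. In the first case this is (10). In the second case,
$$v\zeta^2=O\Big(\frac{\ell^2}{L^2\sqrt t}\,(L/n)^{5/2}2^{-L/n}\Big),$$
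which again gives (10).

**Proof of the claim.** Suppose instead that every $\beta_j$ is at most $x_0-v\zeta^2$. Let $T$ be the degree-$n$ Chebyshev polynomial of the interval $[x_0-v\zeta^2-v,\ x_0-v\zeta^2]$. Since $2\operatorname{arcsinh}\zeta\ge\zeta$ for $\zeta\le4$,
$$T(x_0)=\cosh(2n\operatorname{arcsinh}\zeta)\ge\tfrac12e^{n\zeta}=4/x_0.$$
Define
$$Q(x)=\frac{T(x)^2}{T(x_0)^2}\prod_{j\in\mathcal K}\frac{(x-\beta_j)^2}{(x_0-\beta_j)^2},\qquad f(x)=\frac x{x_0}B(x)Q(x).$$
Then $f\in\mathcal P$, $f\ge0$ on $[0,1]$, and $f(x_0)=1$. So $\sum_jf(\alpha_j)\ge1$.

By (4) and the choice of $v$,
$$Q\le\big(66(1+r/v)\big)^{4n}\le\big(132(1+r/V)\big)^{4L}.$$
On $I$, it follows that $BQ\le2\cdot264^{4L}$ when $r\le V$, and $BQ\le2e^{-4L}\le2t^{-4}$ when $r\ge V$. Markov's inequality now gives $\|f'\|_I\le e^{28L}$.

Finally, $f(\beta_j)\le\beta_j/8$ for every $j$:

- If $x_0-\beta_j>V$, this follows from $BQ\le2t^{-4}$ and $x_0\ge t^{-2}$.
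- If $j\in\mathcal K$, then $f(\beta_j)=0$.
- If $x_0-\beta_j\le v$, then $|T(\beta_j)|\le1$ and the product over $\mathcal K$ is at most $1$. So $f(\beta_j)\le2\beta_jx_0/16$.

Thus $\sum_jf(\alpha_j)-\sum_jf(\beta_j)\ge7/8$. But (7) bounds this difference by $e^{-2L}$, a contradiction. $\square$

## 7 The upper bound for general $k$

In this section we finish the proof of Theorem 1.4. The key step bounds the error of each eigenvalue separately.

**Lemma 7.1.** *Let $\ell^5\le L\le t$ and $a'=\min\{1/\sqrt t,1/L\}$. If spectra $\alpha,\beta$ satisfy (7) with $A=1$, then for every $i$,*
$$|\alpha_i-\beta_i|\le\ell^{O(1)}\min\Big\{\frac{a'i}{L^2},\ \ \frac{a'}L,\ \ \frac{\sqrt{a'/i}}L+\frac{a'}{L^2}\Big\}.$$

*Proof of the upper bound in Theorem 1.4.* Let $C$ be the constant of Proposition 5.1 for $A=1$, and put $L=\min\{t,(\ln m)/C\}$.

If $L<\ell^5$, then $K=O(\ell^5)$. Hence $\mathcal E\ge\ell^{-O(1)}\min\{1,k/\sqrt t\}$, and (1) or the trivial bound $1$ suffices.

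Otherwise $L=\Theta(K)$ and $a'=\Theta(a)$. Summing Lemma 7.1 over $i\le k$ bounds the error by
$$\ell^{O(1)}\min\Big\{\frac{ak^2}{K^2},\ \frac{ak}K,\ \frac{\sqrt{ak}}K+\frac{ak}{K^2}\Big\}.$$
If $\sqrt{ak}\le K$, then $ak/K^2\le\sqrt{ak}/K$ and we are done. If not, then $\mathcal E=1$ and the trivial bound applies. $\square$

### 7.1 Test polynomials

**Lemma 7.2.** *Let $J,x_0,w,h,r$ be as in Lemma 2.1, and let $N\ge1$. There is a polynomial $B$ of degree $O(N\log2N)$, nonnegative on $\mathbb R$, such that $B(x_0)=1$ and*
$$B(x)\le16\exp\big(-Nr/\sqrt{w(h+r)}\big)\qquad\text{on }J.$$

*Proof.* Choose $M=2^p\in[3N,6N)$, and let
$$\kappa(\theta)=\prod_{j=0}^p\Big(\frac{1+\cos2^j\theta}2\Big)^{M/2^j}.$$
This has degree $M(p+1)$. If $\pi/2M<|\theta|\le\pi$, then $2^j|\theta|\in(\pi/2,\pi]$ for some $j\le p$. For this $j$ we get $\kappa(\theta)\le2^{-M/2^j}\le2^{-M|\theta|/\pi}$. Hence $\kappa(\theta)\le2e^{-M|\theta|/5}$ on all of $[-\pi,\pi]$. Apply Lemma 2.1 and square the result. $\square$

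Now fix $i$. By symmetry, assume $\Delta=\alpha_i-\beta_i>0$. We may assume $\Delta\ge t^{-4}$, since $a'/L^2\ge t^{-3}$. Put $x_0=(\alpha_i+\beta_i)/2\le1/i$ and $r=|x-x_0|$. Define
$$\xi(x)=\#\{j:\alpha_j>x\}-\#\{j:\beta_j>x\}.$$
Then $\xi\ge1$ on $(\beta_i,\alpha_i)$, and $\int_0^1|\xi|\le2$. Also $\sum_jf(\alpha_j)-\sum_jf(\beta_j)=\int_0^1\xi f'$ whenever $f(0)=0$.

**Lemma 7.3.** *No polynomial $P$ of degree at most $\sqrt{Lt}-1$ has all of the following properties:*

1. *$P(x_0)=1$, and $P\ge0$ on $(\beta_i,\alpha_i)$;*
2. *$\|P\|_I\le e^{L/2}$;*
3. *at each $x\in[0,1]$, either $\xi(x)P(x)\ge0$ or $|P(x)|\le t^{-7}$.*

*Proof.* By property 1 and Markov's inequality on $[\beta_i,\alpha_i]$, we have $P\ge\frac12$ on a subinterval of length $\Delta/4t^2$. By property 3, $\int_0^1\xi P\ge t^{-6}/8-2t^{-7}$. But (7) and property 2 give $\int_0^1\xi P\le e^{-L/2}$, which is smaller. $\square$

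For $b>0$, consider the maximal intervals of $\{x\in[b,1]:\xi(x)<0\}$. Let $S_b(x)$ be the product of $(x-u)/(x_0-u)$ over the endpoints $u$ of these intervals. Then $S_b(x_0)=1$, $S_b>0$ on $(\beta_i,\alpha_i)$, and $\xi S_b\ge0$ on $[b,1]$. The right endpoint of each interval is an entry of $\beta$, so
$$\deg S_b\le2\,\#\{j:\beta_j>b\}\le2/b. \tag{11}$$

### 7.2 Proof of Lemma 7.1

Put $N=L/\ell^3\ge\ell^2$ and $W=\ell^5a'$.

**Step 1: $x_0<\ell^5/L$.** Suppose not, and take
$$P(x)=(x/x_0)^{\lceil N\rceil}S_{x_0/2}(x).$$
By (11), the second factor has at most $4N/\ell^2$ roots. Each is at distance at least $\Delta/2$ from $x_0$. So this factor is at most $e^{O(N/\ell)}$ in absolute value on $I$.

It follows that $\|P\|_I\le e^{O(N\ell)}\le e^{L/2}$. On $[0,x_0/2]$ we have $|P|\le2^{-N}e^{O(N/\ell)}\le t^{-7}$, and on $[x_0/2,1]$ we have $\xi P\ge0$. This contradicts Lemma 7.3.

**Step 2: localization.** If $L>\sqrt t$, put $B_I=1$. In this case Step 1 says that $x_0<W$.

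If $L\le\sqrt t$, let $B_I$ be given by Lemma 7.2 on $I$, with parameter $\sqrt{Lt}/\ell^2$. It has degree $O(\sqrt{Lt}/\ell)$ and is at most $16$ on $I$. By Step 1, $x_0$ is within $2\ell^5/L$ of the left endpoint of $I$. Also $W=\ell^5/\sqrt t\le\ell^5/L$. So for $x\in I$ with $r\ge W$,
$$B_I(x)\le16\exp\Big(-\frac{\sqrt{Lt}}{\ell^2}\cdot\frac W{\sqrt{12\ell^5/L}}\Big)\le16e^{-L}. \tag{12}$$

**Step 3: the main estimate.** Let $W/N^2\le h\le W$, and suppose that one of the following holds:

- (a) $\deg S_{x_0+h}\le N\sqrt{h/8W}$. In this case put $S=S_{x_0+h}$.
- (b) $h=W$ and $L\le\sqrt t$. In this case put $S=1$.

Write $h_0=\min\{h,x_0\}$. We claim that
$$\Delta=O\big(\ell\sqrt{Wh_0}/N+\ell^2W/N^2\big). \tag{13}$$

Let $J=[\max\{0,x_0-W\},\ x_0+h]$. Its length is between $t^{-3}$ and $2W$, and $x_0$ is within $h_0$ of an endpoint. Let $B_J$ be given by Lemma 7.2 on $J$ with parameter $N$. Put $P=B_IB_JS$.

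This polynomial has degree $O(\sqrt{Lt}/\ell)$ and satisfies property 1 of Lemma 7.3. The roots of $S$ are at distance at least $h$ from $x_0$, so $|S|\le(1+r/h)^{\deg S}$. Together with (4), this gives
$$\|B_JS\|_I\le e^{O(N\ell^2)}\le e^{L/4}.$$
So property 2 holds as well.

Property 3 holds outside $J$. To the right of $J$, we have $\xi P\ge0$ in case (a), and (12) applies in case (b). A point of $[0,1]$ lies to the left of $J$ only if $x_0>W$. This forces $L\le\sqrt t$, so (12) applies there too.

On $J$, the inequality $\ln(1+y)\le y/\sqrt{1+y}$ gives
$$|S|\le\exp\Big(\frac{r\deg S}{\sqrt{h(h+r)}}\Big)\le\exp\Big(\frac{Nr}{\sqrt{8W(h_0+r)}}\Big).$$
The exponent here is half the decay exponent of $B_J$. Hence
$$|P|\le256\exp\Big(-\frac{Nr}{\sqrt{8W(h_0+r)}}\Big)\qquad\text{on }J.$$
If (13) fails for a sufficiently large implied constant, the right side is at most $t^{-7}$ whenever $r\ge\Delta/2$. Points with $r<\Delta/2$ lie in $(\beta_i,\alpha_i)$, where $\xi P\ge0$. So property 3 holds everywhere, contradicting Lemma 7.3. This proves (13).

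**Step 4: choosing $h$.** First take $h=W$. If $L\le\sqrt t$, then (b) holds. Otherwise (11) gives $\deg S_{x_0+h}\le2/W=2N/\ell^2$, so (a) holds. Since $h_0\le\min\{W,1/i\}$, estimate (13) gives the second and third bounds of Lemma 7.1.

For the first bound, take $h=32W(i/N)^2$. If this exceeds $W$, then $i>N/6$, and the first bound follows from the second. Otherwise, fewer than $i$ entries of $\beta$ exceed $x_0+h$. So (11) gives $\deg S_{x_0+h}\le2i=N\sqrt{h/8W}$, and (a) holds. Now (13) gives $\Delta=O(\ell^2Wi/N^2)$, which is the first bound. $\square$

## References

[AISW20] J. Acharya, I. Issa, N. Shende, A. Wagner. Measuring quantum entropy. arXiv:1711.00814.

[ARS88] R. Alicki, S. Rudnicki, S. Sadowski. Symmetry properties of product states for the system of $N$ $n$-level atoms. *J. Math. Phys.* 29, 1988.

[BBEM90] B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. *J. Number Theory* 36, 1990.

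[BST26] A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.

[CLL24] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. arXiv:2402.16353.

[FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[GB10] M. Guţă, C. Butucea. Quantum U-statistics. *J. Math. Phys.* 51, 2010.

[GP15] S. Gilboa, R. Peled. Chebyshev-type quadratures for doubling weights. arXiv:1507.01505.

[HJW18] Y. Han, J. Jiao, T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[Kan15] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367, 2015.

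[KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[KW01] M. Keyl, R. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.

[Mac95] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford, 1995.

[OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. arXiv:1501.05028.

[OW16] R. O'Donnell, J. Wright. Efficient quantum tomography. arXiv:1508.01907.

[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[YLD25] Q. Ye, Z. Liu, D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.

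[Zen26] S. Zeng. The exact replica threshold for nonlinear moments of quantum states. arXiv:2604.22627.
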